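\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Un}{\operatorname{U}}

\title{Tensors of maximal entanglement entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The entanglement entropy of a unit tensor in $(\C^n)^{\otimes k}$ is the least Shannon entropy of the squared moduli of its coefficients in an orthonormal product basis. We prove that for $k\geq 3$ its maximum is $k\log_2 n-(1-\gamma)/\ln 2+o(1)$ as $n^k\to\infty$, where $\gamma$ is Euler's constant. We find the corresponding maximum for the R\'enyi entropy of each fixed order $0<\alpha<k-1$ and, when $n$ is fixed, for $2\leq\alpha\leq k/(2\ln\ln k)$. The main step is to show that in most product bases, the coefficients of an arbitrary tensor are asymptotically at least as uneven as independent complex Gaussians. For fixed $n$ and fixed finite $\alpha$, we construct tensors within $o(1)$ of the maximum in deterministic time polynomial in $k$.
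\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
Let $n\geq 2$, $N=n^k$ and $V=(\C^n)^{\otimes k}$. A tensor $T\in V$ has coordinates $T_y$ indexed by $y\in[n]^k$, where $[n]=\{1,\dots,n\}$. If $\|T\|=1$, then the numbers $|T_y|^2$ form a probability distribution. It describes the outcome when each of $k$ particles in the joint state $T$ is measured in the standard basis. Its R\'enyi entropy of order $\alpha>0$ is
$$
H_\alpha(T)=\frac{1}{1-\alpha}\log_2\sum_y|T_y|^{2\alpha}.
$$
The Shannon entropy $H_1$ and the min-entropy $H_\infty$ are defined as limits. The group $G=\Un(n)^k$ acts on $V$ by changing the orthonormal basis in each factor.

\begin{definition}
The {\em entanglement entropy} of order $\alpha$ of a unit tensor $T\in V$ is
$$
S_\alpha(T)=\min_{U\in G}H_\alpha(UT).
$$
We write $S_\alpha^{\max}$ for the maximum of $S_\alpha(T)$ over all unit tensors $T\in V$.
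\end{definition}

The measure $S_1$ was introduced by Bravyi \cite{Bravyi}, who showed that for $k=2$ it is the usual von Neumann entropy of entanglement. General orders were studied in \cite{EPZ}. The function $\alpha\mapsto S_\alpha(T)$ is nonincreasing. Its limit is the geometric measure of entanglement $S_\infty(T)=-2\log_2\|T\|_\sigma$, where the spectral norm $\|T\|_\sigma$ is the largest value of $|\langle T,x_1\otimes\cdots\otimes x_k\rangle|$ over unit vectors $x_i$.

We ask how entangled a tensor can be. Using determinant tensors, Bravyi showed that $S_1^{\max}=(1-o(1))k\log_2n$ for fixed $n$. Improving on Gross, Flammia and Eisert \cite{GFE}, Derksen and Makam \cite{DM} proved
\begin{equation}\label{eq:DM}
S_\infty^{\max}\geq (k-1)\log_2n-\log_2k-\log_2\ln k-2\qquad(k\geq 21).
\end{equation}
Bounds of this kind describe random tensors. They leave open whether some cleverly chosen tensor does better, and whether an explicit tensor does as well. We answer both questions, up to an additive $o(1)$, for each fixed $n$ and each finite $\alpha$.

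\subsection{General tensors}
Let $\gamma$ denote Euler's constant, and put
$$
c_\alpha=\frac{\log_2\Gamma(\alpha+1)}{\alpha-1}\quad(\alpha\neq1),\qquad
c_1=\lim_{\alpha\to1}c_\alpha=\frac{1-\gamma}{\ln 2}=0.6099\ldots.
$$

\begin{theorem}\label{main}
We have
$$
S_\alpha^{\max}=k\log_2n-c_\alpha+o(1)
$$
in each of the following situations.
\begin{itemize}
\item[(a)] The order $0<\alpha<\infty$ is fixed, and $n^k\to\infty$ through pairs with $k\geq3$ and $k>\alpha+1$.
\item[(b)] The dimension $n$ is fixed, $k\to\infty$, and $2\leq\alpha\leq k/(2\ln\ln k)$. The error is uniform in $\alpha$.
\end{itemize}
In both, a uniformly random unit tensor is within $o(1)$ of the maximum with probability tending to $1$.
\end{theorem}

\begin{corollary}\label{cor:main}
As $k\to\infty$, the largest entanglement entropy $S_1$ of $k$ qubits is
$$
k-\frac{1-\gamma}{\ln 2}+o(1).
$$
\end{corollary}

For comparison, one can choose a random basis in a single factor and use the known mean entropy of a random vector (see \cite{JRW}). This gives $S_1^{\max}\leq(k-1)\log_2n+(\frac12+\dots+\frac1n)/\ln2$, which is $k-0.278\ldots$ for qubits. The formula in Theorem~\ref{main} is false for $k=2$, where $S_\alpha^{\max}=\log_2n$. It is also false for fixed $k<\alpha+1$, see Remark~\ref{sharp}.

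The lower bound in Theorem~\ref{main} is a concentration of measure argument, in the spirit of \cite{HLW,GFE,DM}. The difficulty lies in the upper bound, which has to hold for all tensors. We derive it from a statement about the whole distribution of the coefficients.

\begin{definition}
For a unit vector $T\in\C^N$ and $0\leq\varepsilon\leq1$, let $L_T(\varepsilon)$ be the sum of the $\varepsilon N$ largest of the numbers $|T_y|^2$, interpolated linearly when $\varepsilon N$ is not an integer. The {\em defect} of $T$ is
$$
\Delta(T)=\max_{0\leq\varepsilon\leq1}\big(\varepsilon\ln(e/\varepsilon)-L_T(\varepsilon)\big)\in[0,1].
$$
\end{definition}

For a random unit vector, the numbers $N|T_y|^2$ approximately follow the exponential distribution, also called the Porter--Thomas law, and $L_T(\varepsilon)$ is close to $\varepsilon\ln(e/\varepsilon)$. Thus a small defect means that $(|T_y|^2)$ approximately majorizes the distribution given by a random vector.

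\begin{theorem}\label{major}
There is an absolute constant $C$ such that for all $n\geq2$, $k\geq1$ and every unit tensor $T\in(\C^n)^{\otimes k}$, a Haar random $U\in G$ satisfies
$$
\E\,\Delta(UT)\leq C\min\{k^{-1/20},n^{-1/2}\}.
$$
\end{theorem}

The bound in terms of $n$ is easy. The bound in terms of $k$ concerns $n^k$ coefficients, while $U$ has only $kn^2$ parameters. Its proof has two parts. Under a small random change of basis, each coefficient is essentially a holomorphic polynomial in Gaussian variables, and such a polynomial is at least as spread out as a linear one. For this we adapt a decomposition of Gaussian measure due to Klartag \cite{Klartag}, which is based on Eldan's stochastic localization \cite{Eldan}. We then show that the same change of basis typically has almost no effect on the histogram of the coefficients. The first part also gives the following.

\begin{proposition}\label{large}
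There are absolute constants $c,C>0$ such that for $2\leq\alpha\leq ck$ we have
$$
S_\alpha^{\max}\leq k\log_2n-c_\alpha+C\sqrt{\alpha/k}.
$$
\end{proposition}

Since $c_\alpha\geq\log_2(\alpha/e)$, taking $\alpha=ck$ gives $S_\infty^{\max}\leq k\log_2n-\log_2k+O(1)$. For fixed $n$ this differs from (\ref{eq:DM}) by $\log_2\ln k+O(1)$. We do not close this gap at $\alpha=\infty$.

\subsection{Explicit tensors}
Derksen and Makam pose the problem of finding explicit tensors whose entanglement is large. The determinant tensors of \cite{Bravyi,DM} fall short of $k\log_2n$ by an amount of order $k/\ln k$, for every $\alpha$. For finite orders, the maximum itself can be reached up to $o(1)$.

\begin{theorem}\label{explicit}
Fix integers $n,t\geq2$. There are nonzero tensors $T_k\in(\C^n)^{\otimes k}$ with coordinates in $\Q(i)$, and a deterministic algorithm that computes $(T_k)_y$ from $y\in[n]^k$ in time polynomial in $k$, such that for each $0<\alpha\leq t$ we have
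$$
S_\alpha\big(T_k/\|T_k\|\big)=S_\alpha^{\max}-o(1)\qquad(k\to\infty).
$$
\end{theorem}

The $T_k$ are matrix product states of polynomial size, and their coefficients asymptotically follow the Porter--Thomas law in {\em every} product basis. The exponent of the running time depends on $n$ and $t$.

\subsection{Porter--Thomas statistics}
By Theorem~\ref{major}, when any state of many qubits is measured in a random product basis, the more likely half of the outcomes carries probability at least $(1+\ln2)/2-o(1)$ with high probability. This is the ``heavy output'' value associated with deep random circuits in \cite{AC}. The theorem also shows that a single moment detects the Porter--Thomas law.

\begin{corollary}\label{fourth}
Consider a sequence of random unit tensors $T\in(\C^n)^{\otimes k}$ with $G$-invariant distributions and $N\to\infty$. If $N\,\E\sum_y|T_y|^4\leq2+o(1)$, then
$$
\sup_{s\geq0}\left|\frac{\#\{y: N|T_y|^2>s\}}{N}-e^{-s}\right|\longrightarrow0\quad\text{in probability.}
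$$
\end{corollary}

By \cite{DHB}, the hypothesis holds for random brickwork circuits on a ring at logarithmic depth. We return to this in Section~\ref{sec:PT}.

\section{Preliminaries}
Inner products are linear in the first argument. The letter $C$ denotes constants that may change from line to line; they are absolute unless we say otherwise. A standard complex Gaussian $\zeta$ is normalized so that $X=|\zeta|^2$ has density $e^{-x}$ on $[0,\infty)$.

For an integrable random variable $Y\geq0$, let $L_Y(\varepsilon)$ be the maximum of $\E[\theta Y]$ over random variables $0\leq\theta\leq1$ with $\E\theta=\varepsilon$. The maximum is attained by putting $\theta$ on the largest values of $Y$. So $L_Y$ depends only on the law of $Y$, and
\begin{equation}\label{eq:dual}
L_Y(\varepsilon)=\inf_{s\geq0}\big(\varepsilon s+\E(Y-s)_+\big),\qquad
\E(Y-s)_+=\max_{0\leq\varepsilon\leq1}\big(L_Y(\varepsilon)-\varepsilon s\big).
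\end{equation}
Two further properties are immediate from the definition. We have $|L_Y-L_{Y'}|\leq\E|Y-Y'|$. Also, if the probability space is split into finitely many parts, then $L_Y$ is at least the weighted average of the corresponding functions for the parts.

For a unit vector $T\in\C^N$, we write $Z_T=N|T_y|^2$ with $y$ uniformly random, and $\E_y$ for the average over $y$ alone. Then $\E_yZ_T=1$ and $L_T=L_{Z_T}$. Moreover,
\begin{equation}\label{eq:H}
H_\alpha(T)=\log_2N-\frac{\log_2\E_yZ_T^\alpha}{\alpha-1},\qquad H_1(T)=\log_2N-\E_y[Z_T\log_2Z_T].
\end{equation}
Since $L_X(\varepsilon)=\varepsilon\ln(e/\varepsilon)$ and $\E(X-s)_+=e^{-s}$, it follows from (\ref{eq:dual}) that
$$
\Delta(T)=\sup_{s\geq0}d_T(s),\qquad\text{where }d_T(s)=e^{-s}-\E_y(Z_T-s)_+.
$$
The function $d_T$ is $1$-Lipschitz and vanishes at $0$. From $\E_y(Z_T-s)_+\geq\max\{0,1-s\}$ we get
\begin{equation}\label{eq:d}
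d_T(s)\leq\min\{\Delta(T),\,s^2/2,\,e^{-s}\}.
\end{equation}
If the coordinates are split into blocks and $T=\bigoplus_B\sqrt{\lambda_B}\,T_B$ with unit vectors $T_B$, then $L_T\geq\sum_B\lambda_BL_{T_B}$. Hence
\begin{equation}\label{eq:blocks}
\Delta(T)\leq\sum_B\lambda_B\Delta(T_B).
\end{equation}

For the rest of this section, let $0<\delta\leq1$, and let $z\in\C^k$ be $\sqrt\delta$ times a vector of independent standard complex Gaussians. The next lemma writes the law of $z$ as a mixture of Gaussians on complex lines, whose centers lie almost on one level set of a given polynomial. It is an approximate form of \cite[Theorem~3.3]{Klartag}. We follow Klartag's idea, but in discrete time, so that no regularity assumption is needed.

\begin{lemma}\label{needle}
Let $F\in\C[z_1,\dots,z_k]$ and $0<\eta\leq\delta$. There are random vectors $a,v\in\C^k$ and a standard complex Gaussian $\zeta$ independent of $(a,v)$ such that $a+\zeta v$ has the law of $z$, and
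$$
\|v\|^2\leq\delta,\qquad \E|F(a)-F(0)|^2\leq C\eta.
$$
Here $C$ depends only on $F$ and $k$.
\end{lemma}

\begin{proof}
We define points $a_j$ and positive semidefinite matrices $\Sigma_j$, starting with $a_0=0$ and $\Sigma_0=\delta I$. Consider the span of the eigenvectors of $\Sigma_j$ with eigenvalue at least $\eta$. If it has dimension at least two, choose in it (measurably) a vector $v_j$ such that $\|v_j\|^2=\eta$ and the derivative $\partial_{v_j}F(a_j)$ vanishes. Otherwise let $v_j=0$. With a fresh standard complex Gaussian $\zeta_j$, put
$$
a_{j+1}=a_j+\zeta_jv_j,\qquad \Sigma_{j+1}=\Sigma_j-v_jv_j^*.
$$
The choice of $v_j$ ensures $\Sigma_{j+1}\geq0$. Let $g$ be an independent standard Gaussian vector. Covariances of independent Gaussians add, so by induction $a_j+\Sigma_j^{1/2}g$ has the law of $z$. By Jensen's inequality, $\E\|a_j\|^p\leq\E\|z\|^p$ for all $p\geq1$.

Each step with $v_j\neq0$ lowers the trace by $\eta$. So for $J=\lceil k\delta/\eta\rceil$, at most one eigenvalue of $\Sigma_J$ is $\geq\eta$. Write $\Sigma_J=vv^*+\Sigma'$ with $\|v\|^2\leq\delta$ and $0\leq\Sigma'\leq\eta I$, and set $a=a_J+(\Sigma')^{1/2}g$. Then $a+\zeta v$ has the law of $z$.

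By Taylor's formula,
$$
F(a_{j+1})-F(a_j)=\sum_{l\geq2}\frac{\zeta_j^l}{l!}\,\partial_{v_j}^lF(a_j).
$$
Since $\E\zeta_j^l=0$, these are martingale differences. Each has second moment at most $C\eta^2$, because $\|v_j\|^2\leq\eta$ and the moments of $a_j$ are bounded. Hence $\E|F(a_J)-F(0)|^2\leq CJ\eta^2\leq C\eta$. Finally, $\|a-a_J\|\leq\sqrt\eta\,\|g\|$ gives $\E|F(a)-F(a_J)|^2\leq C\eta$.
\end{proof}

We put
$$
w(z)=\sum_{i=1}^k\ln(1+|z_i|^2),\qquad q(s)=(1+s)e^{-s}=\int_s^\infty xe^{-x}\,dx.
$$
Note that $q(s)=L_X(e^{-s})$.

\begin{proposition}\label{key}
Let $F\in\C[z_1,\dots,z_k]$ with $F(0)=0$, and let $Y=|F(z)|^2e^{-w(z)}$. Then for all $s\geq0$,
$$
L_Y(e^{-s})\geq q\big((1+\delta)s\big)\,\E Y.
$$
\end{proposition}

\begin{proof}
Write $z=a+\zeta v$ as in Lemma~\ref{needle}, and let $Y_\eta=|F(z)-F(a)|^2e^{-w(z)}$. We have $|\sqrt{Y_\eta}-\sqrt Y|\leq|F(a)|$, so $\E|Y_\eta-Y|\to0$ as $\eta\to0$. It therefore suffices to prove the inequality for $Y_\eta$.

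Fix $(a,v)$, and write $F(a+\zeta v)-F(a)=\zeta P(\zeta)$ with a polynomial $P$. The function $\psi(\zeta)=\delta|\zeta|^2-w(a+\zeta v)$ is subharmonic, since
$$
\frac{\partial^2}{\partial\zeta\,\partial\bar\zeta}\,w(a+\zeta v)=\sum_i\frac{|v_i|^2}{(1+|a_i+\zeta v_i|^2)^2}\leq\delta.
$$
Hence $|P|^2e^\psi=\exp(2\ln|P|+\psi)$ is subharmonic, and its mean $M(x)$ over the circle $|\zeta|^2=x$ is nondecreasing in $x$. As $Y_\eta=|\zeta|^2e^{-\delta|\zeta|^2}|P|^2e^\psi$, the monotonicity of $M$ gives
\begin{align*}
\E\big[Y_\eta\one_{|\zeta|^2>s}\mid a,v\big]&=\int_s^\infty xe^{-(1+\delta)x}M(x)\,dx\\
&\geq\frac{\int_s^\infty xe^{-(1+\delta)x}\,dx}{\int_0^\infty xe^{-(1+\delta)x}\,dx}\int_0^\infty xe^{-(1+\delta)x}M(x)\,dx\\
&=q\big((1+\delta)s\big)\,\E[Y_\eta\mid a,v].
\end{align*}
Now average over $(a,v)$, and use that $\Pb(|\zeta|^2>s)=e^{-s}$.
\end{proof}

We also need to know that $e^{-w(z)}$ is small. Put $\kappa=e^{-\delta k/11}$, and suppose $1\leq\alpha\leq1/\delta$. On the event $X\geq1$ we have $(1+\delta X)^{-\alpha}\leq(1+\alpha\delta)^{-1}\leq1-\alpha\delta/2$. Thus $\E e^{-\alpha w(z)}\leq(1-\alpha\delta/(2e))^k$. Since $4e<11$, we get
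\begin{equation}\label{eq:kappa}
\|e^{-w(z)/2}\|_{L^{2\alpha}}\leq\kappa\qquad(1\leq\alpha\leq1/\delta).
\end{equation}

\section{Main results}

\subsection{Upper bounds on entanglement}
We begin with qubits, so let $n=2$ and $N=2^k$. With $z$ as above, define a random element of $G$ by
$$
R(z)=\bigotimes_{i=1}^k\frac{1}{\sqrt{1+|z_i|^2}}\begin{pmatrix}1&z_i\\-\bar z_i&1\end{pmatrix}.
$$

\begin{proposition}\label{local}
Let $T\in(\C^2)^{\otimes k}$ be a unit tensor. Let $y$ be uniform and independent of $z$, and put
$$
Z=N|(R(z)T)_y|^2,\qquad Y=N\big|(R(z)T)_y-e^{-w(z)/2}T_y\big|^2.
$$
Then for all $s\geq0$,
$$
L_Y(e^{-s})\geq(1-3\kappa)\,q\big((1+\delta)s\big)\qquad\text{and}\qquad \E(Z-s)_+\geq e^{-s}-\delta-6\kappa.
$$
\end{proposition}

\begin{proof}
For vectors $u,u'$ we have $\sum_y\big||u_y|^2-|u'_y|^2\big|\leq\|u-u'\|(\|u\|+\|u'\|)$. Together with (\ref{eq:kappa}) this gives $\E|Z-Y|\leq3\kappa$, and in particular $\E Y\geq1-3\kappa$.

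Fix $y$. Put $z'_i=z_i$ if $y_i=1$, and $z_i'=-\bar z_i$ if $y_i=2$. Then $z'$ has the law of $z$, and
$$
(R(z)T)_y=e^{-w(z')/2}F_y(z'),\qquad w(z')=w(z),
$$
where $F_y$ is a holomorphic polynomial with $F_y(0)=T_y$. Applying Proposition~\ref{key} to $F_y-F_y(0)$ and averaging over $y$ proves the first inequality.

Since $xe^{-x}\leq1/x$, we have $q(s)-q((1+\delta)s)\leq\delta$. Therefore $L_Z(e^{-s})\geq q(s)-\delta-6\kappa$. Subtracting $se^{-s}$ and using (\ref{eq:dual}) proves the second inequality.
\end{proof}

This is a statement about an average over many bases. To pass to a single basis, we show that $R(z)$ hardly changes the histogram of $UT$ when $U$ is Haar random. Let $\sigma_1,\dots,\sigma_{3k}$ be the operators on $V$ that act by one of the three Pauli matrices on one of the $k$ factors.

\begin{lemma}\label{l1}
Let $T\in(\C^2)^{\otimes k}$ be a unit tensor, and let $A=\sum_ja_j\sigma_j$ with $a_j\in\C$ and $\sum_j|a_j|^2=1$. Then $\E\sum_y|(UAT)_y|\leq13\sqrt N$ for Haar random $U\in G$.
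\end{lemma}

\begin{proof}
The left side equals $N\,\E|\langle AT,x\rangle|$, where $x=x_1\otimes\cdots\otimes x_k$ and the $x_i$ are independent uniform unit vectors in $\C^2$. Write $A=\sum_iA_i$, where $A_i$ is a traceless matrix acting on the $i$-th factor. The operator norms satisfy $\sum_i\|A_i\|^2\leq2$. Put $b_i=3x_i^*A_ix_i$; this is the usual estimator of $A_i$ from a random measurement, as in \cite{HKP}. The identities
$$
\E[x_ix_i^*]=I/2,\qquad \E[(x_i^*A_ix_i)\,x_ix_i^*]=A_i/6
$$
show that $\E b_i=0$ and $\E[x_ix_i^*(A_i-b_i)]=0$.

Let $D_i=x^*(A_i-b_i)T$. Then
$$
\E[\bar D_jD_i]=T^*\,\E\big[(A_j-b_j)^*xx^*(A_i-b_i)\big]\,T,
$$
and the expectation on the right is a tensor product of $k$ matrices. If $i\neq j$, its $i$-th factor vanishes. If $i=j$, that factor has norm at most $16\|A_i\|^2$ and the others equal $I/2$. Hence $\E|\sum_iD_i|^2\leq64/N$. We also have $\E|\sum_ib_i|^2\leq18$ and $\E|\langle T,x\rangle|^2=1/N$. Since
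$$
\langle AT,x\rangle=\sum_iD_i+\Big(\sum_ib_i\Big)\langle T,x\rangle,
$$
the Cauchy--Schwarz inequality gives $\E|\langle AT,x\rangle|\leq(8+\sqrt{18})/\sqrt N$.
\end{proof}

\begin{proposition}\label{stable}
Let $T\in(\C^2)^{\otimes k}$ be a unit tensor, $s\geq0$, and $f(U)=\E_y(Z_{UT}-s)_+$. If $U\in G$ is Haar random and independent of $z$, then
$$
\E|f(R(z)U)-f(U)|\leq C(1+\sqrt s)\,\sqrt\delta\,k^{1/3}.
$$
\end{proposition}

\begin{proof}
We have $R(z)=\exp\Theta$, where $\Theta$ is the sum over $i$ of the matrices
$$
\begin{pmatrix}0&\xi_i\\-\bar\xi_i&0\end{pmatrix},\qquad \xi_i=\frac{z_i}{|z_i|}\arctan|z_i|,
$$
acting on the $i$-th factor. So $\Theta$ is a linear combination of the $\sigma_j$ whose coefficients are centered, uncorrelated, and of variance at most $\delta$.

Let $h_U$ be the tensor obtained from $UT$ by replacing all coordinates of squared modulus at least $s/N$ by zero. Thus $\|h_U\|\leq1$, and the coordinates of $h_U$ are bounded by $\sqrt{s/N}$. Put $U_\tau=\exp(\tau\Theta)U$. Since $f(U)=1-\sum_y\min\{|(UT)_y|^2,s/N\}$, the function $\tau\mapsto f(U_\tau)$ is Lipschitz, with derivative $-2\operatorname{Re}\langle\Theta U_\tau T,h_{U_\tau}\rangle$ almost everywhere. For each $\tau$, the element $U_\tau$ is Haar distributed and independent of $z$. Integrating over $0\leq\tau\leq1$ and applying Cauchy--Schwarz in $z$, we obtain
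\begin{equation}\label{eq:grad}
\E|f(R(z)U)-f(U)|\leq2\sqrt\delta\;\E\Big(\sum_j|\langle\sigma_jUT,h_U\rangle|^2\Big)^{1/2}.
\end{equation}

Conjugation by $U$ acts on the $\sigma_j$ by an orthogonal matrix. So the sum in (\ref{eq:grad}) equals $\sum_j|\langle U\sigma_jT,h_U\rangle|^2$. By diagonalizing the Gram matrix of the vectors $\sigma_jT$, we find a unitary matrix $(a_{lj})$, not depending on $U$, such that the vectors $u_l=\sum_ja_{lj}\sigma_jT$ are orthogonal. Order them by decreasing length. The sum now equals $\sum_l|\langle Uu_l,h_U\rangle|^2$, and $\sum_l\|u_l\|^2=3k$.

Let $r=\lceil k^{1/3}\rceil$. By Bessel's inequality, the terms with $l>r$ add up to at most $3k/r$. For each $l\leq r$, Lemma~\ref{l1} gives $\E|\langle Uu_l,h_U\rangle|\leq13\sqrt s$. Hence the last expectation in (\ref{eq:grad}) is at most $\sqrt{3k/r}+13r\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{major}]
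{\em Step 1: qubits.} Let $n=2$ and $\delta=k^{-8/9}$, so that $\kappa\leq11k^{-1/9}$. Proposition~\ref{local}, applied to $UT$, says that $\E_zf(R(z)U)\geq e^{-s}-\delta-6\kappa$ for every $U$. With Proposition~\ref{stable} we get
$$
\E\,(d_{UT}(s))_+=\E\,(e^{-s}-f(U))_+\leq C(1+\sqrt s)k^{-1/9}.
$$
If $\Delta(UT)>1/k$, then by (\ref{eq:d}) the maximum of $d_{UT}$ is attained in $[0,\ln k]$. As $d_{UT}$ is $1$-Lipschitz and vanishes at $0$, we then have $\int_0^{\ln k}(d_{UT})_+\geq\Delta(UT)^2/2$. Therefore
$$
\E\,\Delta(UT)\leq\frac1k+\Big(2\int_0^{\ln k}\E\,(d_{UT}(s))_+\,ds\Big)^{1/2}\leq Ck^{-1/20}.
$$

{\em Step 2: reduction to qubits.} For general $n$, split $[n]$ into pairs and at most one singleton. The products of these parts split $[n]^k$ into cubes $B$. Let $k(B)$ be the number of pairs among the factors of $B$. For the cube containing a uniform $y$, the number $k(B)$ is binomial with success probability at least $2/3$. By Chebyshev's inequality,
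\begin{equation}\label{eq:cubes}
\sum_{k(B)<k/2}|B|/N\leq9/k.
\end{equation}
Let $W\in G$ have block diagonal components, with an independent Haar random block from $\Un(2)$ for each pair and a $1$ for the singleton. We may take $U=WU'$, with $U'$ Haar random and independent of $W$. Write $U'T=\bigoplus_B\sqrt{\lambda_B}\,T_B$ with unit tensors $T_B\in(\C^2)^{\otimes k(B)}$. Then $\E\lambda_B=|B|/N$, and
\begin{equation}\label{eq:split}
UT=\bigoplus_B\sqrt{\lambda_B}\,W_BT_B,
\end{equation}
where $W_B$ is Haar distributed in $\Un(2)^{k(B)}$ and independent of $U'$. By (\ref{eq:blocks}), (\ref{eq:cubes}) and Step~1, we get $\E\,\Delta(UT)\leq9/k+C(k/2)^{-1/20}$.

{\em Step 3: large $n$.} Condition on all components of $U$ except the first, and group the coordinates according to $(y_2,\dots,y_k)$. Each block of $UT$ is then a fixed multiple of a uniform unit vector in $\C^n$. By (\ref{eq:blocks}), it suffices to bound $\E\,\Delta(g/\|g\|)$ for a standard Gaussian $g\in\C^n$. Let $m(x)$ be the fraction of indices $j$ with $|g_j|^2>x$. Then $\frac1n\sum_j(|g_j|^2-s)_+=\int_s^\infty m(x)\,dx$, and so
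$$
\Delta(g/\|g\|)\leq\left|\frac{\|g\|^2}{n}-1\right|+\int_0^\infty|m(x)-e^{-x}|\,dx.
$$
The variances of $\|g\|^2/n$ and $m(x)$ are at most $1/n$ and $e^{-x}/n$. Hence the expectation is at most $3/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{large}]
First let $n=2$ and $2\leq\alpha\leq k$. Put $\delta=(\alpha k)^{-1/2}$, so that $\alpha\delta=\sqrt{\alpha/k}$ and $\kappa\leq11\sqrt{\alpha/k}$. Let $Y$ be as in Proposition~\ref{local}, and realize its law as a nondecreasing function of an exponential variable $X$. Then $\E[Y\one_{X>s}]=L_Y(e^{-s})$, and so
$$
\E[YX^{\alpha-1}]\geq(1-3\kappa)\int_0^\infty(\alpha-1)s^{\alpha-2}q\big((1+\delta)s\big)\,ds=(1-3\kappa)\frac{\Gamma(\alpha+1)}{(1+\delta)^{\alpha-1}}.
$$
Since $\E X^\alpha=\Gamma(\alpha+1)$, H\"older's inequality gives $\|Y\|_{L^\alpha}\geq(1-3\kappa)e^{-\alpha\delta}\Gamma(\alpha+1)^{1/\alpha}$.

This holds for every $T$, so it remains true if we replace $T$ by $UT$ and also average over a Haar random $U$. In that case
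$$
\sqrt Y\leq\sqrt{Z_{R(z)UT}}+e^{-w(z)/2}\sqrt{Z_{UT}}.
$$
Here $Z_{R(z)UT}$ has the same law as $Z_{UT}$, and $Z_{UT}$ is independent of $z$. By (\ref{eq:kappa}) we get $\|Y\|_{L^\alpha}\leq(1+\kappa)^2\|Z_{UT}\|_{L^\alpha}$. Hence
$$
\|Z_{UT}\|_{L^\alpha}\geq\big(1-C\sqrt{\alpha/k}\big)\,\Gamma(\alpha+1)^{1/\alpha}.
$$

For general $n$, the decomposition (\ref{eq:split}) gives
$$
\E Z_{UT}^\alpha=\sum_B\frac{|B|}{N}\,\E\left[\Big(\frac{N\lambda_B}{|B|}\Big)^\alpha Z_{W_BT_B}^\alpha\right].
$$
We keep the cubes with $k(B)\geq k/2$, apply the qubit bound conditionally on $U'$, and use $\E(N\lambda_B/|B|)^\alpha\geq1$. If $2\leq\alpha\leq ck$ with $c$ small enough, then (\ref{eq:cubes}) yields
$$
\E Z_{UT}^\alpha\geq(1-9/k)\big(1-C\sqrt{\alpha/k}\big)^\alpha\,\Gamma(\alpha+1),
$$
where both expressions in parentheses are at least $1/2$. Some $U$ does at least as well as the average. The claim follows from (\ref{eq:H}), since $\alpha/(\alpha-1)\leq2$.
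\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Case (b) follows from Proposition~\ref{large}. In case (a), let $\phi(x)=x^\alpha/(\alpha(\alpha-1))$ if $\alpha\neq1$, and $\phi(x)=x\ln x$ if $\alpha=1$. Then $\phi''(s)=s^{\alpha-2}$, and for $x\geq0$,
$$
\phi(x)=\phi(1)+\phi'(1)(x-1)+\int_0^1s^{\alpha-2}(s-x)_+\,ds+\int_1^\infty s^{\alpha-2}(x-s)_+\,ds.
$$
As $Z_{UT}$ and $X$ both have mean $1$, this and (\ref{eq:d}) give
$$
\E\phi(X)-\E_y\phi(Z_{UT})=\int_0^\infty s^{\alpha-2}d_{UT}(s)\,ds\leq\int_0^\infty s^{\alpha-2}\min\{\Delta(UT),s^2/2,e^{-s}\}\,ds.
$$
By Theorem~\ref{major} we can choose $U$ with $\Delta(UT)=o(1)$ as $N\to\infty$, uniformly in $T$. The last integral is then $o(1)$ by dominated convergence. Now use (\ref{eq:H}), $\E X^\alpha=\Gamma(\alpha+1)$ and $\E[X\ln X]=1-\gamma$.
\end{proof}

\begin{remark}
Theorem~\ref{major} depends on the complex structure. The real part of $\sqrt{2/N}\,(1,i)^{\otimes k}$ is a unit tensor, and in every real product basis its squared coordinates are at most $2/N$. So its defect is at least $e^{-2}$ in all of these bases.
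\end{remark}

\subsection{Lower bounds on entanglement}
Let $g\in V$ have independent standard complex Gaussian coordinates, so that $g/\|g\|$ is a uniform unit tensor. As $N\to\infty$, we have $\|g\|^2/N\to1$ in probability. We write $\|\cdot\|_p$ for the $\ell^p$ norm of the coordinates.

\begin{lemma}\label{orbit}
Let $K\subseteq V$ be closed with $\Pb(g\in K)\geq1/N$. With probability tending to $1$ as $N\to\infty$, all $U\in G$ satisfy
$$
\operatorname{dist}(Ug,K)^2\leq25kn^2\ln N\qquad\text{and}\qquad\|Ug\|_\infty^2\leq12kn\ln(5k).
$$
\end{lemma}

\begin{proof}
Gaussian concentration \cite[Lecture~8]{Ball} states, in our normalization, that
$$
\Pb(\operatorname{dist}(g,K)>\tau)\leq e^{-\tau^2/2}/\Pb(g\in K).
$$
The group $\Un(n)$ has a $1/(kN)$-net in operator norm of size at most $(3kN)^{2n^2}\leq N^{6n^2}$. Products of its elements form a $1/N$-net for the action of $G$ on $V$. Take $\tau^2=16kn^2\ln N$. By a union bound, with probability at least $1-1/N$ we have $\operatorname{dist}(Ug,K)\leq\tau$ for all $U$ in this net. If also $\|g\|\leq N$, then $\operatorname{dist}(Ug,K)\leq\tau+1$ for all $U\in G$.

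For the second bound, note that $\|Ug\|_\infty\leq\|g\|_\sigma$. The unit sphere of $\C^n$ has a $1/(2k)$-net of size at most $(5k)^{2n}$. By multilinearity, $\|g\|_\sigma$ is at most twice the maximum of $|\langle g,x_1\otimes\cdots\otimes x_k\rangle|$ over $x_i$ in this net. The square of this maximum exceeds $3kn\ln(5k)$ with probability at most $(5k)^{-kn}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Put $p=2\alpha$ and $\rho=25kn^2\ln N$. All estimates below hold with probability tending to $1$, simultaneously for all $U\in G$.

Suppose first that $\alpha>1$, and let
$$
K=\{v\in V:\ \|v\|_p^p\leq(1+4/N)N\Gamma(\alpha+1),\ \ \|v\|_\infty^2\leq2\ln N\}.
$$
By Markov's inequality and a union bound, $\Pb(g\in K)\geq4/(N+4)-1/N\geq1/N$. By Lemma~\ref{orbit} we can write $Ug=v+u$ with $v\in K$, $\|u\|^2\leq\rho$ and $\|u\|_\infty^2\leq M$, where $M=Ckn\ln k$. Then $\|u\|_p^p\leq\rho M^{\alpha-1}$, and hence
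$$
\|Ug\|_p\leq\big(N\Gamma(\alpha+1)\big)^{1/p}\big(1+4/N+\sqrt\vartheta\big),\qquad\vartheta=\left(\frac{\rho M^{\alpha-1}}{N\Gamma(\alpha+1)}\right)^{1/\alpha}.
$$
If $\vartheta\to0$, then (\ref{eq:H}) gives $S_\alpha(g/\|g\|)\geq\log_2N-c_\alpha-o(1)$, as required.

In case (a), $\vartheta^\alpha$ is at most $n^{\alpha+1-k}$ times a fixed power of $\ln N$. Since $k$ is an integer greater than $\alpha+1$, the ratio $(k-\alpha-1)/k$ is bounded below by a positive constant depending on $\alpha$. So $\vartheta\to0$. In case (b), put $x=k/\alpha\geq2\ln\ln k$. For large $k$ we have $\rho/N\leq e^{-0.6k}$. Using $\Gamma(\alpha+1)\geq(\alpha/e)^\alpha$ and $\ln k\leq e^{x/2}$, we get
$$
\vartheta\leq Cn\,x\,(\ln k)\,e^{-0.6x}\leq Cn\,xe^{-0.1x}\to0.
$$

The case $\alpha=1$ follows from $S_1\geq S_\alpha$ by letting $\alpha$ decrease to $1$. This is allowed because $k\geq3>\alpha+1$ for $\alpha<2$.

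Finally let $\alpha<1$, and take $K=\{v:\|v\|_p^p/N\geq\Gamma(\alpha+1)-N^{-1/3}\}$. By Chebyshev's inequality, $\Pb(g\in K)\to1$. Write $Ug=v+u$ with $v\in K$ and $\|u\|^2\leq\rho$. Since $p<2$ and $k\geq3$, we have $\|u\|_p^p/N\leq(\rho/N)^\alpha\to0$. The triangle inequality, for $\|\cdot\|_p$ if $p\geq1$ and for $\|\cdot\|_p^p$ if $p<1$, gives $\|Ug\|_p^p/N\geq\Gamma(\alpha+1)-o(1)$. We conclude by (\ref{eq:H}).
\end{proof}

\begin{remark}\label{sharp}
For fixed $k\geq2$ and $k-1<\alpha<\infty$ we have
$$
S_\alpha^{\max}\leq(k-1)(1+1/\alpha)\log_2n+O(1),
$$
and the coefficient of $\log_2n$ is less than $k$. To see this, view $T$ as a list of $n^{k-1}$ vectors in $\C^n$, and let $J=\lceil n^{(k-1)/\alpha}\rceil\leq n$. Choose orthonormal vectors $u_1,\dots,u_J$ greedily: project the list onto the orthogonal complement of $u_1,\dots,u_{j-1}$, and take $u_j$ along the longest projection. Complete these to a basis of the first factor. If at least half of the total weight lies outside the span of $u_1,\dots,u_J$, then $J$ of the new coordinates have squared modulus at least $n^{1-k}/2$. Otherwise $Jn^{k-1}$ coordinates carry half of the weight. In both cases $\sum_y|(UT)_y|^{2\alpha}$ is at least a constant times $n^{(k-1)(1/\alpha-\alpha)}$.
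\end{remark}

\subsection{An explicit tensor with almost maximal entanglement}
We assemble $T_k$ from blocks of $O(\ln k)$ factors. A block is a matrix $A$ with rows indexed by $[n]^b$ and with $M$ columns. The group $\Un(n)^b$ acts on each column, and $(UA)_y\in\C^M$ denotes row $y$ of $UA$. We want a random row to imitate a Gaussian vector, whatever $U$ is.

\begin{lemma}\label{block}
Fix $n$ and $t$. There are a constant $C=C(n,t)$ and a deterministic algorithm that, given $b,M\geq1$, computes in time $(Mn^b)^{C}$ a block $A$ with entries in $\Q(i)$ with the following property. For every $U\in\Un(n)^b$, and every monomial $P$ of degree at most $2t$ in the coordinates of $\C^M$ and their conjugates,
$$
\big|\E_yP((UA)_y)-\E P(g)\big|\leq CM^tn^{-b/4},
$$
where $g$ is a standard Gaussian vector in $\C^M$.
\end{lemma}

\begin{proof}
In this proof constants depend on $n$ and $t$. Let $D_P(A,U)$ be the difference on the left. Fix an integer $p\geq1$ with $(2tp+1)^{2n^2}\leq n^{p/2}$, and define
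$$
\Psi(A)=\sum_P\int_{\Un(n)^b}|D_P(A,U)|^{2p}\,dU.
$$
If $A$ has independent standard Gaussian entries, then so does $UA$. In that case $D_P$ is an average of $n^b$ independent centered variables with bounded moments, so $\E|D_P|^{2p}\leq Cn^{-bp}$. Hence $\E\Psi\leq CM^{2t}n^{-bp}$.

Any $A$ with $\Psi(A)\leq\E\Psi$ has the required property. Indeed, $D_P(A,\cdot)^p$ lies in the space $\mathcal W$ of functions on $\Un(n)^b$ that are polynomials of degree at most $2tp$ in the real coordinates of each component. We have $\dim\mathcal W\leq(2tp+1)^{2n^2b}\leq n^{bp/2}$. As $\mathcal W$ is translation invariant, an orthonormal basis $(\varphi_j)$ of it satisfies $\sum_j|\varphi_j|^2=\dim\mathcal W$ at every point. By Cauchy--Schwarz,
$$
\sup_U|D_P(A,U)|^{2p}\leq n^{bp/2}\,\Psi(A)\leq CM^{2t}n^{-bp/2}.
$$

We find such an $A$ by the method of conditional expectations \cite{AS}. The function $\Psi$ is a polynomial of degree at most $d=4tp$ in the $2Mn^b$ real coordinates of $A$. Expanding it produces $(Mn^b)^{O(1)}$ terms. Each involves a product of $b$ integrals over $\Un(n)$ of monomials of degree at most $d$ in the matrix entries and their conjugates. These integrals are rational \cite{CS} and form a fixed finite list. So $\Psi$ has rational coefficients that can be computed in polynomial time.

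Next, some probability measure on a finite set $Q\subset\Q$ has the same first $d$ moments as a real Gaussian of mean $0$ and variance $1/2$. Indeed, a nonzero nonnegative polynomial has positive Gaussian mean. So the Gaussian moment vector is interior to the convex hull of the curve $(x,x^2,\dots,x^d)$. It is then interior to the convex hull of finitely many points of the curve, and these can be moved slightly to rational points.

Now fix the real coordinates of $A$ one at a time, leaving the remaining ones Gaussian. The conditional expectation of $\Psi$ is a polynomial of degree at most $d$ in the next coordinate, so some value in $Q$ does not increase it. We find such a value by exact computation. At the end, $\Psi(A)\leq\E\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
We may assume that $k$ is large. Constants depend on $n$ and $t$.

We first choose one small block that controls a growing number of moments. For each $j\geq1$, Lemma~\ref{block} (with $t=M=j$ and $b$ large) shows that there is a block $A_0$ over $\Q(i)$, with $j$ columns and some number $b_0$ of factors, such that
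\begin{equation}\label{eq:last}
\big|\E_y|(UA_0)_y\,v|^{2s}-s!\big|\leq1/j
\end{equation}
for all $U\in\Un(n)^{b_0}$, all unit column vectors $v\in\C^j$ and $s=1,\dots,j$. This condition is decidable, by Tarski's theorem on real closed fields. So such blocks can be found for $j=1,2,\dots$ in turn by exhaustive search. Run this search for $\lfloor\sqrt k\rfloor$ steps of computation, and keep the last block that has been found and written out. Then $j\to\infty$ as $k\to\infty$, and $b_0,j\leq\sqrt k$.

Let $b=\lceil(24t+8)\log_nk\rceil$. Divide the other $k-b_0$ factors into $r$ groups with sizes in $[b,2b)$. Put
$$
m_0=1,\qquad m_1=\dots=m_{r-1}=k^2,\qquad m_r=j.
$$
For $1\leq l\leq r$, let $A_l$ be the block given by Lemma~\ref{block} for the $l$-th group, with $M=m_lm_{l-1}$. We regard each of its rows as an $m_l\times m_{l-1}$ matrix. Splitting $y\in[n]^k$ as $(y^0,y^1,\dots,y^r)$ according to the groups, define
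$$
(T_k)_y=(A_0)_{y^0}\,(A_r)_{y^r}\cdots(A_2)_{y^2}\,(A_1)_{y^1}.
$$
Since $M\leq k^4$ and $n^{2b}=k^{O(1)}$, the blocks and this product can be computed in time polynomial in $k$.

Let $U\in G$ be arbitrary, and let $y$ be uniform. By multilinearity, $(UT_k)_y=\xi_0\xi_r\cdots\xi_1$, where the $\xi_l$ are independent random rows of the transformed blocks. Put $v_0=1$ and $v_l=\xi_lv_{l-1}/\sqrt{m_l}$.

For a unit vector $v\in\C^{m_{l-1}}$ and $s\leq t$, the expression $\|\xi_lv\|^{2s}/m_l^s$ is a polynomial of degree $2s$ in the entries of $\xi_l$ and their conjugates. The absolute values of its coefficients add up to at most $\|v\|_1^{2s}\leq k^{2t}$. Its Gaussian mean is $\prod_{i<s}(1+i/m_l)$. By Lemma~\ref{block}, its actual mean differs from this by at most $Ck^{6t}n^{-b/4}\leq Ck^{-2}$. Conditioning on $v_{l-1}$, we get
$$
\E\|v_l\|^{2s}=\big(1+O(1/m_l)\big)\,\E\|v_{l-1}\|^{2s}.
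$$
As $r\leq k$, it follows that $\E\|v_r\|^{2s}=1+O(1/k+1/j)$ for $s=1,\dots,t$, uniformly in $U$. Since $t\geq2$, we have $\|v_r\|^2\to1$ in probability.

Now take any sequence $U=U_k$, and write $|\xi_0v_r|^2=\|v_r\|^2X_k$ with $X_k=|\xi_0v|^2$. Here $v=v_r/\|v_r\|$, or any fixed unit vector if $v_r=0$. By (\ref{eq:last}), each moment of $X_k$ conditional on $v_r$ converges uniformly to the corresponding moment of $X$. The exponential law is determined by its moments. Hence $|\xi_0v_r|^2\to X$ in distribution, and $\E|\xi_0v_r|^{2s}\to s!$ for $s=1,\dots,t$. In particular $T_k\neq0$, and both conclusions also hold for
$$
Z=Z_{UT_k/\|T_k\|}=\frac{|\xi_0v_r|^2}{\E|\xi_0v_r|^2}.
$$
They imply that the variables $Z^t$ are uniformly integrable. So $\E Z^\alpha\to\Gamma(\alpha+1)$ for $0<\alpha\leq t$, and $\E[Z\ln Z]\to1-\gamma$. Choosing $U_k$ to minimize $H_\alpha$ gives $S_\alpha(T_k/\|T_k\|)=k\log_2n-c_\alpha+o(1)$. Theorem~\ref{main} completes the proof.
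\end{proof}

\section{Porter--Thomas statistics}\label{sec:PT}
Theorem~\ref{major} bounds the function $d_T$ from above, while the fourth moment of the coordinates determines its integral. Together they force $d_T$ to be small.

\begin{proof}[Proof of Corollary~\ref{fourth}]
By invariance and Theorem~\ref{major}, we have $\E\,\Delta(T)\to0$. By (\ref{eq:d}), $d_T(s)\leq\sqrt{\Delta(T)}\,e^{-s/2}$. Also $\int_0^\infty d_T=1-\frac12\E_yZ_T^2$. Hence
$$
\int_0^\infty|d_T|=2\int_0^\infty(d_T)_+-\int_0^\infty d_T\leq4\sqrt{\Delta(T)}+\frac N2\sum_y|T_y|^4-1.
$$
So $\E\int_0^\infty|d_T|\to0$. As $d_T$ is $1$-Lipschitz, we have $\sup|d_T|^2\leq2\int_0^\infty|d_T|$, and thus $\sup|d_T|\to0$ in probability.

The function $s\mapsto\E_y(Z_T-s)_+=e^{-s}-d_T(s)$ is convex, with right derivative $-\Pb_y(Z_T>s)$. Compare this derivative with the difference quotients over intervals of length $h$ on either side of $s$. When $s<h$, use $\Pb_y(Z_T>s)\leq1$ in place of the left interval. We get
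$$
|\Pb_y(Z_T>s)-e^{-s}|\leq h+\frac{2\sup|d_T|}{h}
$$
for all $s\geq0$ and $h>0$, which proves the corollary.
\end{proof}

As an example, fix $n$ and place an even number $k$ of particles on a ring. Let $T$ be obtained from a product state by alternating layers of independent Haar random gates on neighboring pairs. The last layer makes the law of $T$ invariant under $G$. Dalzell, Hunter-Jones and Brand\~ao \cite[Theorem~1]{DHB} show that $N\,\E\sum_y|T_y|^4\leq2+o(1)$ once the number of layers is at least $C(n)\ln k$. By Corollary~\ref{fourth}, the histogram of the rescaled output probabilities of one typical circuit of this depth is close to the Porter--Thomas law. The papers \cite{Hung,SH} treat a different form of convergence, namely total variation distance for a single output probability as the circuit varies, at linear and polynomial depths.

\begin{thebibliography}{99}

\bibitem{AC} S.~Aaronson and L.~Chen, {\em Complexity-theoretic foundations of quantum supremacy experiments}, 32nd Computational Complexity Conference (2017).

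\bibitem{AS} N.~Alon and J.~H.~Spencer, {\em The probabilistic method}, 4th ed., Wiley, 2016.

\bibitem{Ball} K.~Ball, {\em An elementary introduction to modern convex geometry}, in Flavors of Geometry, MSRI Publ.~31, Cambridge University Press, 1997, 1--58.

\bibitem{Bravyi} S.~Bravyi, {\em Entanglement entropy of multipartite pure states}, Phys. Rev. A 67 (2003), 012313.

\bibitem{CS} B.~Collins and P.~\'Sniady, {\em Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. 264 (2006), 773--795.

\bibitem{DHB} A.~M.~Dalzell, N.~Hunter-Jones and F.~G.~S.~L.~Brand\~ao, {\em Random quantum circuits anti-concentrate in log depth}, arXiv:2011.12277.

\bibitem{DM} H.~Derksen and V.~Makam, {\em Highly entangled tensors}, arXiv:1803.09788.

\bibitem{Eldan} R.~Eldan, {\em Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013), 532--569.

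\bibitem{EPZ} M.~Enr\'iquez, Z.~Pucha{\l}a and K.~\.Zyczkowski, {\em Minimal R\'enyi--Ingarden--Urbanik entropy of multipartite quantum states}, Entropy 17 (2015), 5063--5084.

\bibitem{GFE} D.~Gross, S.~T.~Flammia and J.~Eisert, {\em Most quantum states are too entangled to be useful as computational resources}, Phys. Rev. Lett. 102 (2009), 190501.

\bibitem{HLW} P.~Hayden, D.~W.~Leung and A.~Winter, {\em Aspects of generic entanglement}, Comm. Math. Phys. 265 (2006), 95--117.

\bibitem{HKP} H.-Y.~Huang, R.~Kueng and J.~Preskill, {\em Predicting many properties of a quantum system from very few measurements}, Nature Physics 16 (2020), 1050--1057.

\bibitem{Hung} S.-H.~Hung, {\em Random quantum circuits beyond moment matching}, arXiv:2610.02135.

\bibitem{JRW} R.~Jozsa, D.~Robb and W.~K.~Wootters, {\em Lower bound for accessible information in quantum mechanics}, Phys. Rev. A 49 (1994), 668--677.

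\bibitem{Klartag} B.~Klartag, {\em Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets}, arXiv:1702.02315.

\bibitem{SH} A.~Sen and N.~Hunter-Jones, {\em Local random quantum circuits converge to the Porter-Thomas distribution in polynomial depth}, arXiv:2610.02125.

\end{thebibliography}

\end{document}
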